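# A short proof of asymptotic normality for L_k-distances between the empirical distribution function and its concave majorant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F_n$ be the empirical distribution function of a sample from a positive, twice continuously differentiable density on $[0,1]$ with strictly negative derivative, and let $\hat F_n$ be its least concave majorant. We give a short proof of the central limit theorem of Kulikov and Lopuhaä for $\int(\hat F_n-F_n)^k g(t)\,dt$, for every real $k\ge1$ and every bounded measurable $g$. Starting from the Hungarian embedding, we show that, away from the endpoints and after a deterministic change of time and scale, $\hat F_n-F_n$ is uniformly close to a single stationary process. The theorem then reduces to an elementary central limit theorem for that process.

## 1 Introduction

A density on $[0,1]$ is non-increasing precisely when its distribution function is concave. The gap between the empirical distribution function $F_n$ and its least concave majorant $\hat F_n$ therefore measures the evidence against monotonicity, and its distribution is needed to calibrate tests.

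For smooth, strictly decreasing densities, Kiefer and Wolfowitz (1976) bounded the supremum of this gap. Wang (1994) found its limit distribution at a fixed point, and Kulikov and Lopuhaä (2006) found its local limit process. Asymptotic normality of the $L_k$-distance is due to Durot and Tocquet (2003) in regression, and to Kulikov and Lopuhaä (2004, 2008, Theorem 2.1) for densities. Lopuhaä and Musta (2018) carried the latter proof over to a general class of models, with the same sequence of steps.

That proof compares $\hat F_n-F_n$ with its limit separately at each point. It needs tail bounds to localize the majorant, an expansion of the moments of the rescaled gap to order $o(n^{-1/6})$, and the local limit process together with uniform integrability to identify the covariances. It also needs mixing inequalities for a non-stationary process that changes with $n$. In Kulikov and Lopuhaä (2004) this takes twelve lemmas and relies on a companion paper.

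In this paper we prove the density theorem by one pathwise comparison on the whole interval. We construct a single Brownian motion with parabolic drift whose gap process, suitably rescaled, approximates $\hat F_n-F_n$ at all points away from the boundary simultaneously. This gap process is stationary and its law does not depend on $n$, so the asymptotic mean and variance come from a change of variable. No moment, covariance or mixing coefficient of $\hat F_n-F_n$ is estimated, and no local limit theorem is used. Localization is done by repeatedly halving a chord. Apart from textbook facts, the only input is the embedding of Komlós, Major and Tusnády (1975), on which the earlier proofs for densities also rest.

Several ingredients have precedents.

- The observation that a smooth time change only slightly alters the weights of a chord is the idea behind Lemma 5.6 of Kulikov and Lopuhaä (2004).
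- Long chords are excluded by inspecting an intermediate point in Lemma 2.1 of Durot and Lopuhaä (2014), who follow Durot and Tocquet (2003). Comparing second differences of $F$ with those of the noise goes back to Kiefer and Wolfowitz (1976).
- The shift argument that gives stationarity is classical; see Groeneboom (1989).
- We use a simple form of Bernstein's blocking method, which Groeneboom, Hooghiemstra and Lopuhaä (1999) and Kulikov and Lopuhaä (2004) also use.

We have not found the global coupling, or the resulting proof, in the literature.

Section 2 states the results and explains the coupling. All proofs are in Section 3.

## 2 Convergence of L_k-functionals

Consider $n$ independent observations with density $f$ on $[0,1]$ and distribution function $F$. Our assumptions are those of Kulikov and Lopuhaä (2004):

- (A1) $f$ is decreasing and has two continuous derivatives on $[0,1]$;
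- (A2) $f(1)>0$;
- (A3) $\kappa=\inf_{t\in[0,1]}|f'(t)|>0$.

For a function $h$ on an interval $I$, write $\mathrm D_Ih$ for the least concave majorant of $h$ on $I$ minus $h$. With $W$ a standard two-sided Brownian motion, put

$$
A_n=n^{2/3}(\hat F_n-F_n)=\mathrm D_{[0,1]}(n^{2/3}F_n),\qquad Z(s)=W(s)-s^2,\qquad \zeta=\mathrm D_{\mathbb R}Z .
$$

Let us explain how $A_n$ is matched with $\zeta$. Near $t$, on the time scale $n^{-1/3}$ and up to an affine function, $n^{2/3}F_n$ resembles a Brownian motion with variance parameter $f(t)$ and drift $-|f'(t)|s^2/2$. To turn this into $Z$, we multiply by a factor $c(t)$ and measure time by a clock $\tau$. Matching the variance and the drift requires

$$
\tau'=c^2f\qquad\text{and}\qquad(\tau')^2=\tfrac12c|f'|. \tag{2.1}
$$

These equations are solved by

$$
c(t)=\left(\frac{|f'(t)|}{2f(t)^2}\right)^{1/3},\qquad \tau(t)=\int_0^tc(s)^2f(s)\,ds. \tag{2.2}
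$$

Under (A1)-(A3), both $c$ and $\tau'$ are positive and continuously differentiable on $[0,1]$. To obtain one $W$ that serves for all $t$, we apply the factor $c$ to the *increments* of the Gaussian approximation of $F_n$ (see (3.9)). This gives Theorem 2.2 below. Combined with a central limit theorem for $\zeta$ (Lemma 3.3), it yields the main result.

**Theorem 2.1** *Assume (A1)-(A3). Let $k\ge1$ be real and let $g$ be a bounded Borel function on $[0,1]$. Then*

$$
n^{1/6}\left(\int_0^1A_n(t)^kg(t)\,dt-\mu\right)\to\mathcal N(0,\sigma^2)
$$

*in distribution, where the finite constants $\mu$ and $\sigma^2\ge0$ are*

$$
\mu=E[\zeta(0)^k]\int_0^1\frac{2^{k/3}f(t)^{2k/3}}{|f'(t)|^{k/3}}g(t)\,dt,
$$

$$
\sigma^2=\int_0^1\frac{2^{(2k+5)/3}f(t)^{(4k+1)/3}}{|f'(t)|^{(2k+2)/3}}g(t)^2\,dt\int_0^\infty\operatorname{cov}(\zeta(0)^k,\zeta(s)^k)\,ds .
$$

For continuous $g$ this is Theorem 2.1 of Kulikov and Lopuhaä (2004). To state the coupling, let

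$$
J_n=\{t\in[0,1]:\ n^{-1/3}\log n\le\tau(t)\le\tau(1)-n^{-1/3}\log n\}.
$$

**Theorem 2.2** *Assume (A1)-(A3). There is a constant $C$, depending only on $f$, with the following property. For each $n$, the sample and $W$ can be constructed on one probability space so that, with probability tending to one, $\sup_{[0,1]}A_n\le C(\log n)^2$ and*

$$
\sup_{t\in J_n}\left|c(t)A_n(t)-\zeta\big(n^{1/3}\tau(t)\big)\right|\le Cn^{-1/3}(\log n)^3 .
$$

**Remark 2.1** Theorem 2.1 remains true if, in place of two continuous derivatives, $f$ has one derivative that is Hölder continuous of order $\alpha\in(1/2,1]$. Kulikov and Lopuhaä (2004) state this without proof. We prove it at the end of Section 3.

## 3 Proofs

We use two standard facts about Brownian motion: for $a,b>0$,

$$
P\Big\{\sup_{s\ge0}\,(W(s)-as)>b\Big\}=e^{-2ab},\qquad P\Big\{\sup_{0\le s\le b}|W(s)|>a\Big\}\le2e^{-a^2/(2b)}. \tag{3.1}
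$$

A *chord over $t$* in an interval $I$ is a pair $x<y$ in $I$ with $x\le t\le y$. Its length is $y-x$, and its height above the graph of $h$ at $t$ is

$$
\Delta h(x,t,y)=(1-\lambda)h(x)+\lambda h(y)-h(t),\qquad\lambda=\frac{t-x}{y-x}.
$$

This expression is linear in $h$ and vanishes for affine $h$. For $h$ bounded above, the usual description of the concave majorant by two-point convex combinations (Rockafellar (1970), Corollary 17.1.5) reads

$$
[\mathrm D_Ih](t)=\sup\{\Delta h(x,t,y):\ (x,y)\text{ is a chord over }t\text{ in }I\}. \tag{3.2}
$$

The first lemma tells us when long chords can be ignored.

**Lemma 3.1** *Let $d>0$. Suppose that $\Delta h(x,\frac{x+y}2,y)\le0$ for every chord $(x,y)$ over $t$ of length greater than $d$. Then the supremum in (3.2) may be restricted to chords of length at most $d$.*

**Proof:** Replace a chord longer than $d$ by a half that contains $t$. Compare the two segments that join the corresponding points of the graph of $h$. They share one endpoint, and at the midpoint of the old chord the new segment lies on or above the old one. So the height at $t$ does not decrease. After finitely many halvings the length is at most $d$. ■

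Next we approximate $\zeta$ by a process with finite range of dependence. Let $\zeta_d(s)$ be the supremum of $\Delta Z(x,s,y)$ over chords over $s$ of length at most $d$, so that $0\le\zeta_d\le\zeta$. For fixed $s$, the functions

$$
v\mapsto Z(s+v)\qquad\text{and}\qquad v\mapsto W(s+v)-W(s)-v^2 \tag{3.3}
$$

differ by an affine function. Hence $(\zeta,\zeta_d)$ is stationary, and $\zeta_d(s)$ is determined by the increments of $W$ on $[s-d,s+d]$.

**Lemma 3.2** *All moments of $\zeta(0)$ are finite. For $k\ge1$ there is a constant $C_k$ such that, for all $d\ge2$,*

$$
P\{\zeta\ne\zeta_d\text{ somewhere on }[0,1]\}\le4e^{-d^2/128},\qquad\|\zeta(0)^k-\zeta_d(0)^k\|_2\le C_ke^{-d^2/512}. \tag{3.4}
$$

*Moreover, $\rho(s)=\operatorname{cov}(\zeta(0)^k,\zeta(s)^k)$ is integrable on $\mathbb R$.*

**Proof:** Let $K=\sup_{s\in\mathbb R}|W(s)|/(1+|s|)$. By (3.1), $P\{K>a\}\le4e^{-2a^2}$. Since $\zeta(0)\le\sup Z\le K+K^2/4$, all moments of $\zeta(0)$ are finite.

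A chord $(x,y)$ of length $\ell>d\ge2$ over a point of $[0,1]$ has $|x|,|y|\le1+\ell$. Therefore

$$
\Delta Z\big(x,\tfrac{x+y}2,y\big)\le2K(2+\ell)-\ell^2/4\le4K\ell-\ell^2/4 .
$$

If $K\le d/16$, this is negative, and Lemma 3.1 gives $\zeta=\zeta_d$ on $[0,1]$. This proves the first bound in (3.4). The second follows because, by the Cauchy-Schwarz inequality, its left side is at most $\|\zeta(0)^k\|_4\,P\{K>d/16\}^{1/4}$.

For $|s|\ge4$, take $d=|s|/2$. Then $\zeta_d(0)$ and $\zeta_d(s)$ are independent, so

$$
|\rho(s)|\le2\|\zeta(0)^k\|_2\,\|\zeta(0)^k-\zeta_d(0)^k\|_2=O(e^{-s^2/2048}).
$$

As $\rho$ is bounded, it is integrable. ■

From here on we write

$$
N=n^{1/3},\qquad r=\log n .
$$

**Lemma 3.3** *Let $k\ge1$ and let $w$ be a bounded Borel function on $\mathbb R$ with compact support. Then*

$$
S_n(w)=N^{1/2}\int w(x)\big(\zeta(Nx)^k-E\zeta(0)^k\big)\,dx\to\mathcal N(0,\sigma_w^2)
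$$

*in distribution, where $\sigma_w^2=2\int w(x)^2\,dx\int_0^\infty\rho(s)\,ds$.*

**Proof:** By stationarity and the Cauchy-Schwarz inequality,

$$
ES_n(w)^2=\int\rho(s)\int w(x)w(x+s/N)\,dx\,ds\le\int|\rho|\int w^2. \tag{3.5}
$$

Translation is continuous in $L_2$ and $\rho$ is even, so dominated convergence gives $ES_n(w)^2\to\sigma_w^2$.

Let $L=N^{1/4}$ and $I_j=[\,j(L+2r),\,j(L+2r)+L\,]$ for $j\in\mathbb Z$. These intervals are at distance at least $2r$ from each other, so the centered variables

$$
Y_j=N^{-1/2}\int_{I_j}w(s/N)\big(\zeta_r(s)^k-E\zeta_r(0)^k\big)\,ds
$$

are independent.

We pass from $S_n(w)$ to $\sum_jY_j$ in two moves. First set $w(x)$ to zero when $Nx\notin\bigcup_jI_j$. This changes $w$ on a set of measure $O(r/L)$, and we apply (3.5) to the difference. Then replace $\zeta$ by $\zeta_r$ and apply (3.4). The result is

$$
\Big\|S_n(w)-\sum_jY_j\Big\|_2=O\big((r/L)^{1/2}\big)+O\big(N^{1/2}e^{-r^2/512}\big)\to0 .
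$$

In particular, $\operatorname{var}\sum_jY_j\to\sigma_w^2$. Only $O(N/L)$ of the $Y_j$ are nonzero, and $\|Y_j\|_4=O(LN^{-1/2})$ uniformly in $j$ by Minkowski's inequality. Thus $\sum_jEY_j^4=O(L^3/N)\to0$.

If $\sigma_w^2>0$, Lyapunov's theorem completes the proof. If $\sigma_w^2=0$, then $S_n(w)\to0$ in $L_2$. ■

We now turn to the sample. Theorem 3 of Komlós, Major and Tusnády (1975) states that, for each $n$, the empirical distribution function $G_n$ of $n$ independent uniform variables and a Brownian bridge $B_n$ can be constructed together so that, for all $x>0$,

$$
P\Big\{\sup_{v\in[0,1]}\big|n(G_n(v)-v)-n^{1/2}B_n(v)\big|>C_1\log n+x\Big\}\le C_2e^{-C_3x}, \tag{3.6}
$$

with universal positive constants $C_1,C_2,C_3$.

**Proof of Theorem 2.2:** *Step 1: construction.* Take $F_n=G_n\circ F$ and put $H=N^2F_n$, so that $A_n=\mathrm D_{[0,1]}H$. With $\xi$ an independent standard normal variable, let

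$$
M(t)=N^{1/2}\big(B_n(F(t))+\xi F(t)\big),\qquad t\in[0,1]. \tag{3.7}
$$

This is a Brownian motion evaluated at time $NF(t)$. Define the remainder $R$ by

$$
H=(N^2-M(1))F+M+R. \tag{3.8}
$$

The Wiener integral $\int_0^tc\,dM$ is a continuous centered Gaussian process with independent increments. By (2.2), its variance is $u(t)=N\tau(t)$. Hence

$$
W(u(t))=\int_0^tc(v)\,dM(v) \tag{3.9}
$$

defines a standard Brownian motion $W$ on $[0,u(1)]$. Extend it to $\mathbb R$ with independent Brownian increments, and define $Z$, $\zeta$ and $\zeta_r$ from this $W$.

Let $\Omega_n$ be the event on which

- (a) $\sup|R|\le r^2/N$;
- (b) $M$ oscillates by at most $r^{2/3}$ on each cell $[j/N,(j+1)/N]\cap[0,1]$;
- (c) $\zeta=\zeta_r$ on $[0,u(1)]$.

By (3.6), the probability of (a) tends to one. By (3.1), (3.4) and union bounds, (b) fails with probability $O(N\exp\{-r^{4/3}/(8f(0))\})$ and (c) fails with probability $O(Ne^{-r^2/128})$. So $P(\Omega_n)\to1$.

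The rest of the proof is deterministic. We work on $\Omega_n$ with $n$ large, and all implied constants depend only on $f$. From (b),

$$
|M(s)-M(t)|\le r^{2/3}(2+N|s-t|),\qquad s,t\in[0,1]. \tag{3.10}
$$

In particular $M(1)=O(rN)$, so that $N^2-M(1)\ge N^2/2$.

*Step 2: only short chords matter.* Let $x<y$ in $[0,1]$, with $\ell=N(y-x)\ge1$. Since $F''\le-\kappa$, we have $\Delta F(x,\frac{x+y}2,y)\le-\kappa(y-x)^2/8$. By (3.8) and (3.10),

$$
\Delta H\big(x,\tfrac{x+y}2,y\big)\le-\frac{\kappa\ell^2}{16}+r^{2/3}\Big(2+\frac\ell2\Big)+\frac{2r^2}N\le-\frac{\kappa\ell^2}{16}+3r^{2/3}\ell .
$$

By Lemma 3.1, only chords with $\ell\le48r^{2/3}/\kappa$ are needed to compute $A_n(t)$. For large $n$, all of these satisfy $u(y)-u(x)\le r$. Hence, for every $t\in[0,1]$,

$$
A_n(t)=\sup\{\Delta H(x,t,y):\ 0\le x\le t\le y\le1,\ \ 0<u(y)-u(x)\le r\}. \tag{3.11}
$$

*Step 3: comparison of short chords.* Fix $t$, and consider $s\in[0,1]$ with $|u(s)-u(t)|\le r$, so that $|s-t|=O(r/N)$. Integration by parts in (3.9), followed by (3.10), gives

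$$
W(u(s))-W(u(t))-c(t)\big(M(s)-M(t)\big)=\int_t^s\big(M(s)-M(v)\big)c'(v)\,dv=O(r^3/N). \tag{3.12}
$$

Taylor's formula and the second equation in (2.1) give

$$
-\big(u(s)-u(t)\big)^2=c(t)N^2\big(F(s)-F(t)-f(t)(s-t)\big)+O(r^3/N). \tag{3.13}
$$

Here $N^2$ may be replaced by $N^2-M(1)$, because $M(1)(s-t)^2=O(r^3/N)$. Put

$$
z(s)=W(u(s))-W(u(t))-\big(u(s)-u(t)\big)^2 .
$$

Then $z(t)=0$, and $z(s)=O(r^2)$ by (3.10) and (3.12). Adding (3.12) and (3.13), and using (3.8) and (a), we see that $c(t)H(s)-z(s)$ is an affine function of $s$ plus $O(r^3/N)$. So every chord in (3.11) satisfies

$$
c(t)\Delta H(x,t,y)=(1-\lambda)z(x)+\lambda z(y)+O(r^3/N),\qquad\lambda=\frac{t-x}{y-x}.
$$

This already shows that $A_n(t)=O(r^2)$ on $[0,1]$. On the other hand, by (3.3),

$$
\Delta Z\big(u(x),u(t),u(y)\big)=(1-\tilde\lambda)z(x)+\tilde\lambda z(y),\qquad\tilde\lambda=\frac{u(t)-u(x)}{u(y)-u(x)}.
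$$

By the mean value theorem, $\tilde\lambda=\lambda\tau'(\theta_1)/\tau'(\theta_2)$ for some $\theta_1,\theta_2\in[x,y]$. Hence $\tilde\lambda-\lambda=O(r/N)$. Since $z=O(r^2)$, we conclude that

$$
c(t)\Delta H(x,t,y)=\Delta Z\big(u(x),u(t),u(y)\big)+O(r^3/N).
$$

Now take the supremum over the chords in (3.11). For $t\in J_n$ we have $r\le u(t)\le u(1)-r$, so $(u(x),u(y))$ runs through all chords over $u(t)$ of length at most $r$. Therefore

$$
c(t)A_n(t)=\zeta_r(u(t))+O(r^3/N),
$$

and $\zeta_r(u(t))=\zeta(u(t))$ by (c). ■

**Proof of Theorem 2.1:** Use the construction of Theorem 2.2, and put $V_n(t)=\zeta(N\tau(t))/c(t)$. With probability tending to one, $A_n$ and $V_n$ are both $O(r^2)$ on $J_n$ and differ there by $O(r^3/N)$. By the mean value theorem, their $k$th powers then differ by $O(r^{2k+1}/N)$ on $J_n$.

The set $[0,1]\setminus J_n$ has measure $O(r/N)$. The integral of $A_n^k$ over it is $O_p(r^{2k+1}/N)$ by Theorem 2.2. The integral of $V_n^k$ over it has expectation $O(r/N)$ by stationarity. Consequently,

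$$
\int_0^1A_n(t)^kg(t)\,dt=\int_0^1V_n(t)^kg(t)\,dt+O_p(r^{2k+1}/N). \tag{3.14}
$$

Define $w$ on $[0,\tau(1)]$ by

$$
w(\tau(t))=\frac{g(t)}{c(t)^k\tau'(t)},
$$

and let $w=0$ elsewhere. The substitution $x=\tau(t)$ turns the integral on the right of (3.14) into $\int w(x)\zeta(Nx)^k\,dx$. By (2.2), the same substitution gives

$$
E\zeta(0)^k\int w(x)\,dx=E\zeta(0)^k\int_0^1\frac{g(t)}{c(t)^k}\,dt=\mu
$$

and

$$
2\int w(x)^2\,dx=\int_0^1\frac{2g(t)^2}{c(t)^{2k+2}f(t)}\,dt=\int_0^1\frac{2^{(2k+5)/3}f(t)^{(4k+1)/3}}{|f'(t)|^{(2k+2)/3}}g(t)^2\,dt .
$$

Thus $\sigma_w^2=\sigma^2$ and, since $n^{1/6}=N^{1/2}$,

$$
n^{1/6}\left(\int_0^1A_n(t)^kg(t)\,dt-\mu\right)=S_n(w)+o_p(1).
$$

The theorem follows from Lemma 3.3. ■

**Proof of Remark 2.1:** Now $c$ and $\tau'$ are positive and Hölder continuous of order $\alpha$. Steps 1 and 2 of the proof of Theorem 2.2 did not use $f''$. We show that Step 3 holds with $O(r^3N^{-\alpha})$ in place of $O(r^3/N)$.

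The remainder in (3.13) becomes $O(N^2|s-t|^{2+\alpha})$, and $\tilde\lambda-\lambda=O((r/N)^\alpha)$. Both bounds suffice, so only (3.12) needs a new argument.

On the $j$th cell, $s\mapsto\int_{j/N}^s(c(v)-c(j/N))\,dM(v)$ is a deterministically time-changed Brownian motion with total variance $O(N^{-2\alpha})$. By (3.1) and a union bound, with probability tending to one each of these processes oscillates by at most $rN^{-\alpha}$. Add this requirement to $\Omega_n$.

The interval between $t$ and $s$ meets $O(r)$ cells. On each of them, write $c(v)-c(t)=(c(v)-c(j/N))+(c(j/N)-c(t))$ and use (b) for the second term. The left side of (3.12) then equals

$$
\int_t^s\big(c(v)-c(t)\big)\,dM(v)=O(r)\big(rN^{-\alpha}+(r/N)^\alpha r^{2/3}\big)=O(r^3N^{-\alpha}).
$$

The error in (3.14) becomes $O_p(r^{2k+1}N^{-\alpha})$, which is $o_p(N^{-1/2})$ because $\alpha>1/2$. The rest of the proof of Theorem 2.1 is unchanged. ■

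## References

Durot, C. and Lopuhaä, H.P. (2014) A Kiefer-Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Statist.* **8** 2479–2513.

Durot, C. and Tocquet, A.-S. (2003) On the distance between the empirical process and its concave majorant in a monotone regression framework. *Ann. Inst. H. Poincaré Probab. Statist.* **39** 217–240.

Groeneboom, P. (1989) Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81** 79–109.

Groeneboom, P., Hooghiemstra, G. and Lopuhaä, H.P. (1999) Asymptotic normality of the $L_1$ error of the Grenander estimator. *Ann. Statist.* **27** 1316–1347.

Kiefer, J. and Wolfowitz, J. (1976) Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. verw. Gebiete* **34** 73–85.

Komlós, J., Major, P. and Tusnády, G. (1975) An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. verw. Gebiete* **32** 111–131.

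Kulikov, V.N. and Lopuhaä, H.P. (2004) Testing for a monotone density using $L_k$-distances between the empirical distribution function and its concave majorant. Eurandom report.

Kulikov, V.N. and Lopuhaä, H.P. (2006) The limit process of the difference between the empirical distribution function and its concave majorant. *Statist. Probab. Lett.* **76** 1781–1786.

Kulikov, V.N. and Lopuhaä, H.P. (2008) Distribution of global measures of deviation between the empirical distribution function and its concave majorant. *J. Theoret. Probab.* **21** 356–377.

Lopuhaä, H.P. and Musta, E. (2018) The distance between a naive cumulative estimator and its least concave majorant. *Statist. Probab. Lett.* **139** 119–128. arXiv:1706.05173.

Rockafellar, R.T. (1970) *Convex Analysis.* Princeton University Press, Princeton.

Wang, Y. (1994) The limit distribution of the concave majorant of an empirical distribution function. *Statist. Probab. Lett.* **20** 81–84.
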